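# MAYO: Dimension-Free, Near-Optimal Tolerance of Score Error in Diffusion Posterior Sampling under a Conductance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model with integrated $L^2$ score error $\mathcal E$ generates its prior to total variation error $O(\mathcal E)$. Given unlimited computation, it yields equally accurate posterior samples, on average over the measurement. Existing guarantees for efficient posterior samplers are much weaker: they multiply the score error by a mixing time or by a polynomial in the dimension. We determine how much of this loss is necessary.

Consider a linear measurement with Gaussian noise. Suppose that the forward-reverse chain FRITES, run with exact scores, has conductance at least $\phi$ for every observed value, at the given noise level and all larger ones. We introduce the Metropolis-Adjusted Yo-yo (MAYO), which uses only the learned, discretized model and has average error at most
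$$\mathcal E+100\,\mathcal E^2/\phi+\varepsilon$$
in time polynomial in the problem size, $1/\phi$ and $1/\varepsilon$. For a mixture of polynomially many components, the conductance bound is needed only within each component. Conversely, under the same hypothesis, every algorithm making polynomially many network queries has worst-case error of order at least $\mathcal E+\min\{1,\mathcal E^2/\phi\}$, up to logarithmic factors. Slow mixing therefore need not amplify score error at first order, and must amplify it at second order. The upper bound extends to nonlinear measurements under an analogous conductance condition.

## 1 Introduction

A pretrained diffusion model is often reused as the prior of an inverse problem. One observes $y=\mathcal A(x)+\text{noise}$ and asks for a sample of $x$ given $y$. The network is never exact, so a basic question is how well it must be trained for this purpose.

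For unconditional generation, the sampling error is bounded by the integrated $L^2$ score error, with no further factor (Song et al., 2021; Chen et al., 2023). Posterior samplers run the model many times, and their guarantees charge for the repetitions. FRITES (Anonymous, 2027) alternates a tilted forward process with the reverse process, and its bias bound is the perturbation of one iteration divided by the spectral gap. Even for strongly log-concave priors, the polynomial-time guarantee of Xun et al. (2025) requires an $L^4$ score error that is inverse polynomial in the dimension and the signal-to-noise ratio. Rejection sampling avoids these factors but can take exponential time (Gupta et al., 2024). These results leave open whether the loss comes from the algorithms or from the problem. Appendix A discusses them further.

We answer this question, up to logarithmic factors, for problems on which exact FRITES has good conductance. Errors are measured in total variation and averaged over the measurement.

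- **Algorithm.** MAYO makes the forward-reverse iteration exactly reversible for the learned model. It moves up and down a ladder of noisier measurements, starting from a single root state (Algorithm 1).
- **Upper bound.** If the conductance is at least $\phi$ along the ladder, the error is at most $\mathcal E+100\mathcal E^2/\phi+\varepsilon$ (Theorems 1 and 2). The dimension and the length of the ladder do not appear.
- **Lower bound.** On the same class, both terms are necessary for every algorithm with polynomially many network queries, the second up to logarithmic factors (Theorem 3). The threshold for efficient posterior sampling is thus $\mathcal E\approx\sqrt\phi$, whereas generation only needs $\mathcal E\ll1$.
- **Examples.** For mixtures of strongly log-concave priors and linear measurements with signal-to-noise ratio $\kappa$, the error is $\mathcal E+O(1+\sqrt\kappa)\mathcal E^2+\varepsilon$ (Corollary 1). Unadjusted FRITES can have constant error where MAYO has error $O(\kappa^{-1/2})$.

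## 2 Preliminaries

We write $C$ and $c$ for positive absolute constants, $\nu(f)=\int f\,d\nu$, and $\nu\wedge\nu'$ for the minimum of two measures.

### 2.1 Diffusion Models

The prior $p$ is a positive density on $\mathbb R^d$. Fix noise variances $0=\eta_0<\dots<\eta_H$. The forward process draws $x_0\sim p$ and then $x_l\sim\mathcal N(x_{l-1},(\eta_l-\eta_{l-1})I)$. The path $\omega=(x_0,\dots,x_H)\in\Omega$ has density
$$P(\omega)=p(x_0)\,\Gamma(\omega\mid x_0),$$
where $\Gamma$ is a known Gaussian density.

A diffusion model is a Markov chain in the opposite direction,
$$\widehat P(\omega)=\widehat p(x_H)\prod_{l=1}^H\widehat p_l(x_{l-1}\mid x_l).$$
Its factors are nondegenerate Gaussians whose means are supplied by a network. Sampling or evaluating $\widehat P$ takes $O(H)$ network queries. Define
$$r=\widehat P/P,\qquad \mathcal E^2=2\,\mathrm{KL}(P\,\|\,\widehat P),\qquad b_\Lambda=P(r<1/\Lambda).$$
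For the standard sampler, $\mathcal E^2$ is at most the squared $L^2$ score error integrated over the grid, plus a discretization term (Appendix B). We call $\mathcal E$ the score error. The network need not be Lipschitz or a gradient.

For $\Lambda\ge8$,
$$P(|1-r|)\le\mathcal E,\qquad b_\Lambda\le\mathcal E^2/\log\Lambda. \tag{1}$$
The first bound is Pinsker's inequality. For the second, $\mathcal E^2/2=P(r-1-\log r)$. The integrand is nonnegative, and it is at least $\frac12\log\Lambda$ when $r<1/\Lambda$.

### 2.2 Bayesian inverse problems

We observe $y\sim\mathcal N(\mathcal A(x),\sigma^2I_m)$ with $x\sim p$, and know a bound $M^2\ge\mathbb E\|y\|^2$. A sampler with output $\widehat x$ has error
$$\mathrm{err}=\mathbb E_y\,\mathrm{TV}\big(\mathrm{Law}(\widehat x\mid y),\,p(\cdot\mid y)\big).$$
Except in Section 3.3, $\mathcal A(x)=Ax$ is linear.

### 2.3 Solving linear inverse problems via FRITES

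Fix a grid level $\eta=\eta_h$ with $0<\eta\le\sigma^2/(2\|A\|^2)$, and put $z=x_h$. The joint law of $(x_0,y)$ is unchanged if we generate the measurement from $z$:
$$y\sim\mathcal N(Az,\ \sigma^2I-\eta AA^\top). \tag{2}$$
One FRITES iteration is a Gibbs sweep in this model. It draws $z$ given $(x_0,y)$,
$$z\sim\mathcal N\big(x_0+\eta\sigma^{-2}A^\top(y-Ax_0),\ \eta I-\eta^2\sigma^{-2}A^\top A\big), \tag{3}$$
and then draws $x_0$ given $z$ by the exact reverse process. Up to rescaling, this is the kernel of Anonymous (2027) at horizon $\frac12\log(1+\eta)$. It builds on the tilted transport of Bruna & Han (2024).

A $\pi$-reversible kernel $\mathsf K$ has *conductance at least* $\phi\in(0,1]$ if, for all sets $B$,
$$\int_B\mathsf K(x,B^c)\,\pi(dx)\ge\phi\min\{\pi(B),\pi(B^c)\}. \tag{4}$$
For FRITES the left side equals $\mathbb E\,\mathrm{Var}(1_B(x_0)\mid z)$, with $y$ fixed. Conductance is at least half the spectral gap.

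## 3 Method

### 3.1 Metropolis adjustment of the forward process

Choose noise levels $\sigma_1>\dots>\sigma_n=\sigma$. Starting from $y_n=y$, draw
$$y_i\sim\mathcal N\big(y_{i+1},(\sigma_i^2-\sigma_{i+1}^2)I\big).$$
With $\mathsf a(\omega)=Az$ and $\Sigma_i=\sigma_i^2I-\eta AA^\top$, define the tilts
$$L_i(\omega)=\exp\!\big(-\tfrac12(y_i-\mathsf a(\omega))^\top\Sigma_i^{-1}(y_i-\mathsf a(\omega))\big),\qquad 1\le i\le n.$$
Level $0$ has the constant tilt $L_0=\exp(-\frac12y_1^\top\Sigma_1^{-1}y_1)$. At level $i$ we target the model's own tilted path measure $L_i\widehat P$, using two moves.

**Forward move.** Keep $x_0$ and propose a new path from $F_i(\omega'\mid x_0)\propto\Gamma(\omega'\mid x_0)L_i(\omega')$. This is the Gaussian tilted forward process of FRITES, continued to the highest noise level. Accept with probability
$$\min\left\{1,\ \frac{\widehat P(\omega')\,\Gamma(\omega\mid x_0)}{\widehat P(\omega)\,\Gamma(\omega'\mid x_0)}\right\}=\min\left\{1,\frac{r(\omega')}{r(\omega)}\right\}. \tag{5}$$
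The unknown value $p(x_0)$ cancels, so this probability is computable.

**Reverse move.** Keep $\omega^+=(x_h,\dots,x_H)$ and regenerate $x_{h-1},\dots,x_0$ with the model. Since $L_i$ depends only on $z$, this is a Gibbs update.

Both moves are exactly reversible for $L_i\widehat P$, whatever the network.

### 3.2 Invariant Measure and Error Bound

The *yo-yo chain of height $I$* lives on $\{o\}\cup(\{0,\dots,I\}\times\Omega)$, where $o$ is a root state. Given weights $c_i>0$ with $c_0=1/L_0$, define
$$\mu(\{o\})=1,\qquad \mu_i=c_iL_i\widehat P\quad\text{on level }i.$$
Each step picks one of four moves uniformly: forward, reverse, up or down. Up and down keep $\omega$, propose $i'=i\pm1$, and accept with probability $\min\{1,c_{i'}L_{i'}(\omega)/(c_iL_i(\omega))\}$. Down from level $0$ leads to $o$. Up from $o$ leads to level $0$ with a fresh path from $\widehat P$. Unavailable moves do nothing. The chain is reversible for $\mu$.

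A *run* starts at $o$ and stops with probability $\lambda$ before each step. MAYO increases the height one level at a time. It chooses the next weight by comparing how often runs end at the top level and at the root. At height $n$, it returns $x_0$ from a run that ends at the top.

Our hypothesis concerns only the true prior.

**Assumption 1 (Conductance).** *The prior is a mixture of at most $K$ distributions. For each component, each noise level $\sigma'\in[\sigma,\infty]$ and each observed value $y'$, the exact FRITES kernel for that component at horizon $\eta$ has conductance at least $\phi$.*

Here $\sigma'=\infty$ means no measurement. The algorithm knows $K$ and $\phi$, but not the components or their weights.

**Theorem 1.** *Under Assumption 1, for every model $\widehat P$, every $\Lambda\ge8$ and every $\varepsilon\in(0,1)$, MAYO achieves*
$$\mathrm{err}\ \le\ 2\,\mathrm{TV}(P,\widehat P)+\frac{205\,b_\Lambda}{\phi}+\varepsilon\ \le\ \mathcal E+\frac{205\,\mathcal E^2}{\phi\log\Lambda}+\varepsilon. \tag{6}$$
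*Its expected number of moves is polynomial in $m,K,\Lambda,1/\phi,1/\varepsilon$ and $\log(M/\sigma)$. Each move takes $O(H)$ network queries and $\mathrm{poly}(d,m,H)$ arithmetic operations.*

Taking $\Lambda=8$ gives the bound in the abstract. If $\chi^2(P\|\widehat P)$ is polynomially bounded, there is no amplification at all: $b_\Lambda\le(1+\chi^2)/\Lambda$, so a polynomial $\Lambda$ makes the middle term negligible.

The proof is in Appendix C.1. It does not show that the yo-yo chain mixes, since score errors may create traps. Instead, the endpoint of a run has a density with respect to $\mu$ that is largest at the root, so no trap can be overweighted relative to the root. The region where this density is nearly maximal has almost no boundary flow. By conductance, it occupies either under 10% or over 90% of each level. Overlap between neighboring levels then forces the second case everywhere. The same bound is restored at every level, so errors do not add up along the ladder.

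### 3.3 Nonlinear Extension

For a measurable operator $\mathcal A$, take any grid horizon $\eta>0$, and set $\mathsf a(\omega)=\mathcal A(x_0)$ and $\Sigma_i=\sigma_i^2I$. The forward proposal becomes $\Gamma$. The reverse move is now accepted with probability $\min\{1,L_i(\omega')/L_i(\omega)\}$.

The corresponding exact kernel adds noise of variance $\eta$, denoises under the true prior, and accepts by the likelihood ratio. See Takao et al. (2026) for samplers of this type.

**Theorem 2.** *Suppose that this exact kernel has conductance at least $\phi$ for every $\sigma'\in[\sigma,\infty]$ and every observed value. Then the conclusions of Theorem 1 hold with $K=1$.*

Only the analysis of the reverse move changes (Appendix C.5). In nonlinear problems $\phi$ itself may depend on the dimension.

### 3.4 Optimality

Rejection sampling from $L_n\widehat P$ has error at most $\mathcal E$ for every prior, by Eq. (10) below with $\psi\equiv1$. Any lower bound involving $\phi$ must therefore be computational. We count queries to the network, at arbitrary inputs, and allow unlimited other computation.

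**Theorem 3.** *Let $\mathcal E_0\in(0,1/2]$, $\phi\in(0,1/15]$ and $q\ge1$, and put $k=\lceil C\log(q/(\phi\mathcal E_0))\rceil$. For every randomized algorithm making at most $q$ network queries, there is an instance satisfying Assumption 1 with $K=1$ and having $\mathcal E\le\mathcal E_0$, on which*
$$\mathrm{err}\ \ge\ c\left(\mathcal E_0+\min\left\{1,\frac{\mathcal E_0^2}{\phi\,k^{13}}\right\}\right). \tag{7}$$
*In this instance $A$ is a coordinate projection, $\sigma^2=2$, $\eta=1$, $d\le3k^2$, $M=O(k^3)$ and $H=O(k^8/(\phi\mathcal E_0^2))$.*

The proof is in Appendix C.6. We start from a multimodal prior whose posterior encodes the inverse of a permutation, following Gupta et al. (2024). We then connect its modes by bridges of small mass, so that every posterior is a Lipschitz image of a Gaussian. The network omits the bridges. This costs little score error but leaves a sampler with the task of inverting the permutation.

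## 4 Examples

### 4.1 Log-concave mixture prior with linear measurement

**Lemma 1.** *If a posterior is the image of a standard Gaussian under a $D$-Lipschitz map, its FRITES kernel has conductance at least $1/(4+11D/\sqrt\eta)$.*

The proof is in Appendix C.7. By Caffarelli's contraction theorem (Caffarelli, 2000), every $\alpha$-strongly log-concave law is such an image with $D=\alpha^{-1/2}$. Linear Gaussian likelihoods preserve strong log-concavity, so Theorem 1 gives the following.

**Corollary 1.** *Let $p$ be a mixture of $K$ distributions, each $\alpha$-strongly log-concave, and let $\kappa=\|A\|^2/(\alpha\sigma^2)$. Suppose the grid contains a horizon with $\eta\|A\|^2/\sigma^2\in[1/4,1/2]$. Then MAYO achieves*
$$\mathrm{err}\le\mathcal E+C(1+\sqrt\kappa)\,\mathcal E^2+\varepsilon$$
*in expected time polynomial in $d,m,H,K,\kappa,1/\varepsilon$ and $\log(M/\sigma)$.*

At bounded $\kappa$, a small constant score error thus suffices in every dimension, regardless of the number, weights or separation of the modes. This covers the Gaussian mixtures used to test FRITES.

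### 4.2 Gaussian prior with a biased score

Let $p=\mathcal N(0,I_2)$, observe the first coordinate, and take $\eta=1/(2\kappa)$ with $\kappa\ge1$. Add $1$ to the second coordinate of the score at noise variances below $\eta$. Let the model follow the resulting linear reverse SDE exactly, from the correct initial law. Girsanov's theorem gives $\mathcal E\le\sqrt\eta$.

Unadjusted FRITES updates the mean of the second coordinate by
$$a\mapsto a/(1+\eta)+\log(1+\eta).$$
Its stationary law in that coordinate is Gaussian with variance $1$ and mean $(1+\eta)\log(1+\eta)/\eta\ge1$. Its limiting error is therefore at least $0.38$. With the same network and $\varepsilon=\kappa^{-1/2}$, Corollary 1 gives error $O(\kappa^{-1/2})$.

## 5 Conclusion

On problems where exact forward-reverse iterations have conductance $\phi$ along the measurement ladder, the best error attainable with polynomially many queries is $\mathcal E+\min\{1,\mathcal E^2/\phi\}$, up to logarithmic factors. The first term is statistical and the second is computational.

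The guarantee is an average over measurements from the true prior, and its polynomial running time is too large to suggest a practical implementation. The hard priors of Theorem 3 are not log-concave. Whether the term $\sqrt\kappa\,\mathcal E^2$ is necessary for log-concave priors remains open.

# Appendix

Appendix A reviews earlier work, Appendix B relates $\mathcal E$ to score matching, Appendix C contains the proofs, and Appendix D states the algorithm.

## A Related works

The closest positive result is that of Xun et al. (2025), from whom we take the ladder of noisier measurements and the average-case error criterion. They treat an $\alpha$-strongly log-concave prior with Lipschitz score. They require the $L^4$ score error at each noise level to be below $\sqrt\alpha/\mathrm{poly}(d,m,\kappa,1/\varepsilon)$. Their norm is a supremum over noise levels, whereas ours is the integral that controls generation, so the hypotheses are not literally nested. Theorem 5 of Anonymous (2027) concerns a fixed $y$ and bounds the bias by an operator-norm perturbation divided by the spectral gap. Moitra et al. (2026) treat quadratic tilts with exact scores and leave the effect of errors open.

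On the negative side, Gupta et al. (2024) construct priors for which posterior sampling is hard even with very accurate scores. We borrow their device of storing a function value in observed coordinates, where it is invisible at high noise. Our instances additionally have well-connected posteriors, so their hardness is caused by the score error. Gu et al. (2026) prove impossibility results for sampling from an inexact clean score. For unconditional diffusion, arXiv:2612.27482 shows that using few queries forces error amplification, and Giapitzakis et al. (2026) ask whether there is a computational-statistical gap for Poincaré targets. Our gap concerns conditioning and does not answer their question.

The algorithm combines known tools. Simulated tempering is due to Marinari & Parisi (1992), regeneration at its easiest level to Geyer & Thompson (1995), and level-by-level calibration appears in Ge et al. (2018). Metropolis corrections on diffusion paths are used by Chen et al. (2026) and Hill (2026). The idea that backtracking can prevent error accumulation goes back to Sinclair & Jerrum (1989), and Rohatgi et al. (2025) develop it for language models. Liu et al. (2024) analyze non-mixing chains through small Dirichlet forms. The quantity $b_\Lambda$ is a coverage error, as in Golowich et al. (2026), whose particle bound sums such errors over stages. Lemmas 2–4 below show that our chain pays this error only once.

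## B Preliminaries and Backgrounds

Let $p$ be the law of $X+\sqrt\tau\,\xi$, where $X$ has finite variance and $\xi$ is an independent standard Gaussian. This is the usual early-stopped prior. Put $W_t=tX+B_t$ for a Brownian motion $B$. The points $W_t/t$ at times $t=1/(\tau+\eta_l)$ have joint law $P$.

In its own filtration, $W$ has drift $D_t=\mathbb E[X\mid W_t]$, which is a martingale. On a grid $0=t_0<\dots<t_{H+1}=1/\tau$ with steps $\Delta_l$, the standard sampler freezes the drift at the network output $\widehat D(W_{t_l},t_l)$. Girsanov's theorem, data processing and orthogonality of martingale increments give
$$\mathcal E^2\le\sum_l\Delta_l\,\mathbb E\|\widehat D(W_{t_l},t_l)-D_{t_l}\|^2+\big(\max_l\Delta_l\big)\operatorname{tr}\mathrm{Cov}(X). \tag{8}$$
By Tweedie's formula, the first term is a Riemann sum for the squared $L^2$ score error integrated over the noise variance.

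## C Proof of theoretical results

### C.1 Proof of Theorem 1

We take $\varepsilon\le1/4$ and prove Eq. (6) with $C\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

**Parameters.** Let the $\sigma_i$ be geometrically spaced, with
$$\sigma_1=\sqrt m\,M/\varepsilon,\qquad \Theta=\log(\sigma_1^2/\sigma^2),\qquad n=1+\lceil m^4\Theta^2/\varepsilon\rceil.$$
Set
$$\gamma=\frac{\varepsilon^2}{4K\Lambda},\qquad \bar\mu=1+\frac{8(n+1)K\Lambda}{\varepsilon^2},\qquad \varrho=\frac{\phi\varepsilon}{120},$$
$$\lambda=\Big(\frac{\gamma\varrho\varepsilon}{\bar\mu}\Big)^2,\qquad N=\Big\lceil\frac{C\bar\mu}{\gamma}\log\frac n\varepsilon\Big\rceil.$$

**Notation.** Let $J$ be the mixture label of $x_0$, and generate $y$ by Eq. (2). Write $P^j(d\omega)=\Pr(J=j,\omega\in d\omega)$ and
$$Z_i^j=P^j(L_i),\qquad Z_i=\sum_jZ_i^j,\qquad \Pi_i^j=\frac{L_iP^j}{Z_i^j},\qquad \Pi_i=\frac{L_iP}{Z_i}.$$
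Given $y_1,\dots,y_i$, the path has law $\Pi_i$ and the label equals $j$ with probability $w_i^j=Z_i^j/Z_i$. Given also $J=j$, the path has law $\Pi_i^j$. This law factors as $\pi_i^j(dx_0)F_i(d\omega\mid x_0)$, where $\pi_i^j$ is the posterior of component $j$.

Let $G=\{r\ge1/\Lambda\}$. For a chain with kernel $\mathsf M$, write $\mathrm{flow}(S)=\int_S\mathsf M(s,S^c)\,\mu(ds)$, and let $S_i$ be the part of $S$ on level $i$.

We use three lemmas, proved in Appendices C.2–C.4.

**Lemma 2 (Typical data).** *With probability at least $1-100P(G^c)/\phi-C\varepsilon$ over $(J,y_1,\dots,y_n)$, the following hold for $j=J$ at all levels:*

*(a) $w_i^j\ge\varepsilon/K$ and $\Pi_i(r)\le1/\varepsilon$;*

*(b) $\beta_i:=\Pi_i^j(G^c)\le\phi/100$;*

*(c) for $i<n$, $Z_{i+1}^j/Z_i^j\in[1/2,2]$ and $(\Pi_i^j\wedge\Pi_{i+1}^j)(\Omega)\ge0.9$.*

**Lemma 3 (Law of a run).** *A run ends with law $\psi\mu/\mu(\psi)$, where $0\le\psi\le1$ and $\psi(o)=1$. If $\mu$ has total mass at most $\bar\mu$, there is a set $S\ni o$ with $\psi\ge1-\varepsilon$ on $S$ and $\mathrm{flow}(S)\le\bar\mu\sqrt\lambda/\varepsilon=\gamma\varrho$.*

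**Lemma 4 (Restoration).** *Suppose Assumption 1 and (b), (c) hold, and $\zeta_i:=c_iZ_i^j\ge\gamma\Lambda$ for all $i\le I$. If $o\in S$ and $\mathrm{flow}(S)\le\gamma\varrho$ in the chain of height $I$, then*
$$\Pi_i^j(S_i^c)\le5\beta_i/\phi+\varepsilon/5\le0.1\qquad\text{for all }i\le I.$$

*Proof of Theorem 1.* **Step 1: Calibration.** Fix data and a label satisfying Lemma 2. We show inductively that
$$\gamma\Lambda\le\zeta_i\le8\Lambda. \tag{9}$$
This holds for $\zeta_0=w_0^j$. Suppose it holds through level $I$. Since $\mu_i=c_iZ_i\,r\,\Pi_i$, part (a) gives
$$\mu_i\ge\zeta_i\,r\,\Pi_i^j,\qquad \mu_i(\Omega)\le K\zeta_i/\varepsilon^2.$$
The total mass is therefore at most $\bar\mu$, and Lemmas 3 and 4 apply. They give $\Pi_I^j(S_I\cap G)\ge0.89$. Hence $a:=\mu_I(\psi)$ satisfies
$$\frac{\zeta_I}{2\Lambda}\le a\le\frac{K\zeta_I}{\varepsilon^2}.$$

A run ends at $o$ with probability $1/\mu(\psi)$, and at level $I$ with probability $a/\mu(\psi)$. Both are at least $\gamma/(2\bar\mu)$. By Chernoff's bound, the ratio $\widehat a$ of the two counts in $N$ runs lies in $[a/2,2a]$, except with probability $\varepsilon/n$. The algorithm sets $c_{I+1}=c_I/\widehat a$. By (c), $\zeta_{I+1}\in[\varepsilon^2/(4K),8\Lambda]$, which is Eq. (9).

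Call the execution successful if the conclusions of Lemma 2 hold and all these estimates are accurate. Failure has probability at most $100b_\Lambda/\phi+C\varepsilon$.

**Step 2: Output.** Condition on the data and the calibration. A final run that ends at level $n$ has path law $\nu\propto\psi r\,\Pi_n$. For any $f\ge0$ with $\Pi(f)>0$, the triangle inequality gives $\mathrm{TV}(f\Pi/\Pi(f),\Pi)\le\Pi(|1-f|)$. Thus
$$\mathrm{TV}(\nu,\Pi_n)\le\Pi_n(1-\psi)+\Pi_n(|1-r|). \tag{10}$$
The last term has expectation $P(|1-r|)=2\,\mathrm{TV}(P,\widehat P)$.

Set $\psi\equiv1$ if calibration aborted. The algorithm's randomness is independent of $J$ given the data, so
$$\mathbb E\,\Pi_n(1-\psi)=\mathbb E\,\Pi_n^J(1-\psi).$$
On a successful execution, Lemmas 3 and 4 bound $\Pi_n^J(1-\psi)$ by $5\beta_n/\phi+2\varepsilon$. Also $\mathbb E\beta_n=b_\Lambda$. On such an execution, the probability that no final run ends at level $n$ is at most $\varepsilon$.

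Charge the failure probability once for Eq. (10) and once for aborting. The $x_0$-marginal of $\Pi_n$ is $p(\cdot\mid y)$, so convexity of total variation gives
$$\mathrm{err}\le2\,\mathrm{TV}(P,\widehat P)+(2\cdot100+5)\,b_\Lambda/\phi+C\varepsilon.$$
Eq. (1) gives the second bound in Eq. (6). The expected number of moves is at most $(n+1)N/\lambda$. □

### C.2 Proof of Lemma 2

**Step 1: Maximal inequalities.** For each $j$, stop the martingale $w_i^j$ when it first falls below $\varepsilon/K$. The probability that it stops and $J=j$ is at most $\varepsilon/K$. Summing over $j$ handles the first part of (a).

The process $\Pi_i(r)$ is a nonnegative martingale of mean $1$. In the filtration that also contains $J$, the process $\Pi_i^J(G^c)$ is a nonnegative martingale of mean $P(G^c)$. By Doob's inequality, the rest of (a) and (b) fail with probability at most $\varepsilon+100P(G^c)/\phi$.

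**Step 2: Neighboring tilts.** Put $U_i=\log(L_{i+1}/L_i)$. Fix $l\in\{i,i+1\}$ and, given the label and all data, draw $\omega\sim\Pi_l^J$. Then $\omega$ has marginal law $P$, and for $l\ge1$ the residual $y_l-\mathsf a(\omega)$ has law $\mathcal N(0,\Sigma_l)$.

For $i\ge1$, write $\sigma_i^2=(1+\vartheta)\sigma_{i+1}^2$, so that $\vartheta\le2\Theta/(n-1)$. Since $\sigma_i^2I/2\preceq\Sigma_i\preceq\sigma_i^2I$, we have $\|\Sigma_{i+1}^{-1}-\Sigma_i^{-1}\|\le4\vartheta/\sigma_i^2$. Expanding the quadratic forms gives
$$|U_i|\le C(\vartheta e_1^2+e_1e_2+e_2^2),\qquad e_1=\frac{\|y_l-\mathsf a(\omega)\|}{\sigma_l},\quad e_2=\frac{\|y_i-y_{i+1}\|}{\sigma_i}.$$
The $L^8$ norms of $e_1$ and $e_2$ are at most $C\sqrt m$ and $C\sqrt{m\vartheta}$. Hölder's inequality gives $\mathbb EU_i^4\le Cm^4\vartheta^2$, and these bounds sum to at most $C\varepsilon$.

For $i=0$,
$$|U_0|\le(2\|y_1\|\|\mathsf a\|+\|\mathsf a\|^2)/\sigma_1^2.$$
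Here $\mathbb E\|\mathsf a\|^2\le M^2$ and $\mathbb E\|y_1\|^2\le2m\sigma_1^2$, so $\mathbb E|U_0|\le C\varepsilon$.

**Step 3: Overlap.** Let $s=1/40$. By Markov's inequality and a union bound, except with probability $C\varepsilon$, every set $\{|U_i|\le s\}$ has mass at least $1-s$ under both $\Pi_i^J$ and $\Pi_{i+1}^J$. Integrating over that set shows that $Z_{i+1}^J/Z_i^J$ and its reciprocal are at least $e^{-s}(1-s)$. The overlap is then at least $e^{-2s}(1-s)^2>0.9$. □

### C.3 Proof of Lemma 3

By reversibility, the endpoint has $\mu$-density $\sum_{t\ge0}\lambda(1-\lambda)^t\mathsf M^t(s,\{o\})$. By the strong Markov property, this is proportional to
$$\psi(s)=\mathbb E_s(1-\lambda)^{T_o},$$
where $T_o$ is the hitting time of $o$. Away from $o$, $\psi=(1-\lambda)\mathsf M\psi$. Since $1-\psi$ vanishes at $o$,
$$\tfrac12\iint(\psi(s)-\psi(s'))^2\mu(ds)\mathsf M(s,ds')=\int(1-\psi)(\mathsf M\psi-\psi)\,d\mu\le\lambda\bar\mu.$$
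The coarea formula and Cauchy–Schwarz give
$$\int_0^1\mathrm{flow}(\{\psi>t\})\,dt=\tfrac12\iint|\psi(s)-\psi(s')|\,\mu(ds)\mathsf M(s,ds')\le\bar\mu\sqrt\lambda.$$
Some $t\in(1-\varepsilon,1)$ therefore gives the required set $S=\{\psi>t\}$. □

### C.4 Proof of Lemma 4

The hypotheses give $\mu_i\ge\gamma\Pi_i^j$ on $G$. Each move has probability $1/4$, and its contribution to the flow is at most $\gamma\varrho$.

**Step 1: $S_i$ nearly depends only on $x_0$.** By Eq. (5), the forward move contributes at least
$$\frac\gamma4\int F_i(S_i\cap G\mid x)\,F_i(S_i^c\cap G\mid x)\,\pi_i^j(dx).$$
With $f(x)=F_i(S_i\mid x)$, the integrand is at least $f(1-f)-F_i(G^c\mid x)$. Hence $\pi_i^j(f(1-f))\le4\varrho+\beta_i$. The event $B=\{f(x_0)>1/2\}$ therefore satisfies
$$\Pi_i^j(S_i\triangle B)=\pi_i^j(\min\{f,1-f\})\le8\varrho+2\beta_i. \tag{11}$$

**Step 2: $S_i$ nearly depends only on $\omega^+$.** Let $g$ and $g'$ be the densities of the $\omega^+$-marginals of $\mu_i$ restricted to $S_i$ and to $S_i^c$. The reverse move contributes
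$$\frac14\int\frac{gg'}{g+g'}\ge\frac18\int\min\{g,g'\}=\frac18\,\mu_i(S_i\triangle B'),$$
where $B'=\{g(\omega^+)>g'(\omega^+)\}$. Thus $\Pi_i^j(S_i\triangle B')\le8\varrho+\beta_i$.

**Step 3: $S_i$ is nearly empty or nearly full.** Under $\Pi_i^j$, the variables $x_0$ and $\omega^+$ are independent given $z$. Assumption 1 gives
$$\phi\min\{\Pi_i^j(B),\Pi_i^j(B^c)\}\le\mathbb E\,\mathrm{Var}(1_B\mid\omega^+)\le\Pi_i^j(B\triangle B')\le16\varrho+3\beta_i. \tag{12}$$
Combining this with Eq. (11) and $\phi\le1$,
$$\min\{\Pi_i^j(S_i),\Pi_i^j(S_i^c)\}\le\frac{24\varrho+5\beta_i}{\phi}=\frac\varepsilon5+\frac{5\beta_i}\phi\le0.1. \tag{13}$$

**Step 4: Every level is nearly full.** The flow from the root is $\mu_0(S_0^c)/4$. Hence $\Pi_0^j(S_0^c)\le4\varrho+\beta_0<1/2$.

Suppose $\Pi_i^j(S_i^c)\le0.1$ and $i<I$. Upward moves contribute $\frac14(\mu_i\wedge\mu_{i+1})(S_i\setminus S_{i+1})$. Therefore $\Pi_i^j\wedge\Pi_{i+1}^j$ gives mass at most $4\varrho$ to $(G\cap S_i)\setminus S_{i+1}$. By (c),
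$$\Pi_{i+1}^j(S_{i+1})\ge0.9-0.1-\beta_i-4\varrho>1/2.$$
By induction, the minimum in Eq. (13) is attained by $S_i^c$ at every level. □

### C.5 Proof of Theorem 2

Generate $y$ from $x_0$ instead of using Eq. (2). Let $r^+=\mathbb E_P[r\mid\omega^+]$, and replace $G$ by
$$G=\{r\ge1/\Lambda,\ r^+\le1/(\varepsilon\phi)\}.$$
Then $P(G^c)\le b_\Lambda+\varepsilon\phi$, which changes the final bound by only $C\varepsilon$. In the definition of $\lambda$, replace $\gamma$ by $\gamma'=\gamma\varepsilon\phi/\Lambda$, so that $\mathrm{flow}(S)\le\gamma'\varrho$. Only the conclusion of Eq. (12) needs a new proof.

Consider the symmetric measure on pairs of paths
$$Q(d\omega,d\omega')=\frac1{Z_i}P(d\omega)\,P(d\omega'\mid\omega^+)\min\{L_i(\omega),L_i(\omega')\}.$$
Its marginals are at most $\Pi_i$. For an event $B$ depending only on $x_0$, $Q(B\times B^c)$ is the flow of the exact kernel.

The model's conditional law given $\omega^+$ has density $r/r^+$ with respect to the true one. Accepted reverse moves thus have flow measure
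$$\frac{\zeta_i}{4}\,\frac{r(\omega)r(\omega')}{r^+}\,Q,$$
which is at least $\gamma'Q/4$ on $G\times G$. It follows that $Q(S_i\times S_i^c)\le4\varrho+\beta_i$. By Eq. (11), $Q(B\times B^c)\le12\varrho+3\beta_i$. The conductance hypothesis now gives the conclusion of Eq. (12). □

### C.6 Proof of Theorem 3

We use the model of Appendix B with $\tau=1$, so the horizon $\eta=1$ corresponds to $t=1/2$. It suffices to obtain each term of Eq. (7) separately.

**Step 1: The first-order term.** In $\mathbb R^2$, take $X=(0,\pm\mathcal E_0)$, observe the first coordinate, and let $\widehat D=0$. Both instances have $\mathcal E\le\mathcal E_0$ by Eq. (8), and conductance at least $1/15$ by Lemma 1. They have the same network and the same law of $y$. Their posteriors have second marginals $\mathcal N(\pm\mathcal E_0,1)$, so the algorithm has error at least $c\mathcal E_0$ on one of them.

**Step 2: The hard prior.** For absolute constants $C_1,C_2$ fixed below, set
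$$\delta=C_1k^5\phi,\qquad \theta=\min\{1/2,\ \mathcal E_0^2/(C_2k^8\delta)\}.$$
If $\delta>1/(12\sqrt k)$, then $\mathcal E_0^2/(\phi k^{13})=O(\mathcal E_0)$ and Step 1 suffices. Assume otherwise. A large enough constant in the definition of $k$ ensures
$$2^{-k}\le\frac{\theta\delta}{4(q+1)}. \tag{14}$$

Let $m=2k^2$, $\ell=10m$ and $R=8\ell\sqrt k$. Let $u$ be a $k\times2k$ array of independent $\mathcal N(0,\ell^2)$ variables conditioned on $[-\ell,\ell]$. Each entry has density at most $1/\ell$. Let $w(u)\in\{\pm1\}^k$ list the products of the signs in each row. Draw $g\sim\mathcal N(0,1)$ independently, and choose $g_\theta\in[0,\sqrt{2k}]$ with $\Pr(g>g_\theta)=\theta$.

For a permutation $f$ of $\{\pm1\}^k$, define
$$v^\flat=R\,1_{\{g>g_\theta\}}\,f^{-1}(w(u)),\qquad v=v^\flat\min\Big\{1,\ \frac{|g-g_\theta|}\delta,\ \min_a\frac{|u_a|}\delta\Big\}.$$
Put $X=(u,v)$ and $X^\flat=(u,v^\flat)$. The prior is the law of $X+\xi$ with $\xi$ standard Gaussian, and $A$ selects the first $m$ coordinates.

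The Gaussian density at $g_\theta$ is at most $(1+g_\theta)\theta$. Hence
$$\Pr(X\ne X^\flat)\le\theta\delta(1+\sqrt{2k}+2m/\ell)\le3\sqrt k\,\theta\delta. \tag{15}$$

**Step 3: Conductance.** The hyperplanes $u_a=0$ and $g=g_\theta$ divide the domain into cells. On each cell $v$ is $R\sqrt k/\delta$-Lipschitz, and it vanishes on the hyperplanes. It is therefore Lipschitz with the same constant on the whole domain.

At any noise level, the likelihood is log-concave in $(u,g,\xi)$. The posterior of these variables is thus $\ell^{-2}$-strongly log-concave. By Caffarelli's theorem, Lemma 1 applies with
$$D=\ell(2+R\sqrt k/\delta)=O(k^5/\delta).$$
For $C_1$ large, Assumption 1 holds with $K=1$.

**Step 4: A network that evaluates $f$ once.** Write $W_t=(W^u,W^v)$ and $t_*=1/(4\ell^2)$.

For $t\le t_*$, let $\widehat D$ be the exact denoiser of $(u,R\,1_{\{g>g_\theta\}}w')$, where $w'$ is an independent uniform sign vector. This does not depend on $f$.

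For $t>t_*$, round each coordinate of $W^v/t$ to $\{-R,0,R\}$, obtaining $\widehat v$. If $\widehat v\in\{0\}\cup\{\pm R\}^k$, return
$$\big(\mathbb E[u\mid W^u,v^\flat=\widehat v],\ \widehat v\big).$$
Otherwise return $0$. Conditioning on $v^\flat=0$ does not affect $u$. Conditioning on $v^\flat=Rs$ imposes $w(u)=f(s)$. Every query can therefore be answered with at most one evaluation of $f$.

**Step 5: Accuracy of the network.** For a coordinate $a$, the quantity $\mathbb E(\widehat D_a-D_{t,a})^2$ is the excess squared-error risk of $\widehat D_a$ as an estimator of $X_a$. All coordinates and estimators lie in $[-R,R]$. Changing the law of $(X_a,W_t)$ by $\rho$ in total variation therefore changes each risk by at most $4R^2\rho$.

Suppose $t\le t_*$. For an entry $e$ of $u$, let $b_e=\mathbb E[\operatorname{sign}u_e\mid W^u]$. The mutual information between $u_e$ and $W^u_e$ is at most $t\ell^2/2\le1/8$. Pinsker's inequality gives $\mathbb Eb_e^2\le1/4$, so $\mathbb E|b_e|\le1/2$.

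Given $W^u$ and any one fixed entry of $u$, the bits of $w(u)$ are independent. The absolute bias of each is at most a product of $2k-1$ independent factors $|b_e|$. Thus $w(u)$ can be replaced by an independent uniform vector, jointly with $W^u$ and that entry, at total variation cost $k4^{-k}\le2^{-k}$. Together with Eq. (15), this puts $(X_a,W_t)$ within $3\sqrt k\theta\delta+2^{-k}$ of a law for which $\widehat D_a$ is Bayes optimal.

Suppose $t>t_*$, and let the signal be $X^\flat$. The noise in $W^v/t$ has standard deviation at most $2\ell$, so
$$\Pr(\widehat v\ne v^\flat)\le2ke^{-2k}\le2^{-k}.$$
Outside this event, $\widehat D=\mathbb E[X^\flat\mid W_t,v^\flat]$. In each coordinate, this conditional mean has risk at most that of any function of $W_t$. Eq. (15) transfers the comparison to the signal $X$.

In both cases,
$$\mathbb E\|\widehat D-D_t\|^2\le8dR^2(3\sqrt k\,\theta\delta+2^{-k})=O(k^8\theta\delta).$$
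Take a uniform grid with $2\lceil1/(\theta\delta)\rceil$ steps. Since $\operatorname{tr}\mathrm{Cov}(X)\le dR^2$, Eq. (8) gives $\mathcal E^2\le C_2k^8\theta\delta\le\mathcal E_0^2$ for $C_2$ large.

**Step 6: Sampling inverts $f$.** Let $T_f$ be the set of pairs $(x,y)$ for which the last $k$ coordinates of $x$ round to $Rf^{-1}(w(y))$. Given $g>g_\theta$, a true pair can miss $T_f$ in three ways:

- $v\ne v^\flat$, with probability at most $3\sqrt k\delta\le1/4$;
- some sign of $y\sim\mathcal N(u,3I)$ differs from that of $u$, with probability at most $m\sqrt3/\ell<0.18$;
- rounding fails, with probability at most $2ke^{-R^2/8}<0.01$.

The true probability of $T_f$ is therefore at least $\theta/2$.

Now choose $f$ uniformly at random. The law of $y$ does not depend on $f$. Until a query finds $f^{-1}(w(y))$, this preimage is uniform among the points not yet queried. With $q$ evaluations and one final guess, the algorithm lands in $T_f$ with probability at most $(q+1)2^{-k}\le\theta/4$, by Eq. (14). For some fixed $f$, it follows that
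$$\mathrm{err}\ge\theta/4\ge c\min\{1,\mathcal E_0^2/(\phi k^{13})\}.\qquad\square$$

### C.7 Proof of Lemma 1

This is a version of the usual argument from isoperimetry to conductance (Lovász & Simonovits, 1993). Let $\pi$ be the posterior and fix a set $B$. Put $\beta(z)=\Pr(x_0\in B\mid z)$, so that the flow is $Q=\mathbb E[\beta(1-\beta)]$. Let $f(x)=\Pr(\beta(z)>1/2\mid x_0=x)$ under Eq. (3). Then
$$\pi(|f-1_B|)=\mathbb E\min\{\beta,1-\beta\}\le2Q.$$
The Gaussians in Eq. (3) started from $x$ and $x'$ have KL divergence at most $\|x-x'\|^2/(2\eta)$. By Pinsker's inequality, $f$ is $1/(2\sqrt\eta)$-Lipschitz.

Let $g$ be $2f-1/2$ clipped to $[0,1]$. Then $\pi(|g-1_B|)\le4Q$, and $g$ is $\eta^{-1/2}$-Lipschitz. It is locally constant outside $\{1/4\le f\le3/4\}$, a set of mass at most $8Q$.

The Gaussian Cheeger inequality states that $\mathbb E|\varphi-\operatorname{med}\varphi|\le\sqrt{\pi/2}\;\mathbb E\|\nabla\varphi\|$ for a Lipschitz function $\varphi$ of a standard Gaussian. Apply it to $g$ composed with the $D$-Lipschitz map. This gives
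$$\min\{\pi(B),\pi(B^c)\}\le\pi(|1_B-\operatorname{med}g|)\le4Q+\frac{11D}{\sqrt\eta}\,Q.\qquad\square$$

## D Algorithm

**Algorithm 1: MAYO**

**Input:** the measurement $y$, the operator and noise level, the model $\widehat P$, the horizon $\eta$, and $K,\phi,M,\Lambda,\varepsilon$.

1. Set $\sigma_1,\dots,\sigma_n$, $\lambda$ and $N$ as in Appendix C.1, with the change of Appendix C.5 in the nonlinear case.
2. Generate $y_{n-1},\dots,y_1$ from $y_n=y$. Form $L_0,\dots,L_n$ and set $c_0=1/L_0$.
3. For $I=0,\dots,n-1$, make $N$ independent runs of the chain of height $I$. Let $N_o$ and $N_I$ count those ending at the root and at level $I$. Set $c_{I+1}=c_IN_o/N_I$.
4. Make $N$ independent runs of the chain of height $n$. Return $x_0$ from the first one that ends at level $n$.

If a count in step 3 is zero, or no run in step 4 ends at level $n$, abort and return $0$.
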